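# Moment thresholds for the isotropy of the eigenvector empirical spectral distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\sqrt N X$ be an $M\times N$ matrix with real i.i.d. standardized entries and a bounded moment of some order above two, where $M/N\to y\in(0,\infty)$. For $y\ne1$, Xi, Yang and Yin showed that the eigenvector empirical spectral distribution (VESD) of $XX^T$ converges at rate $N^{-1+\epsilon}$ in expectation under six moments, and at rate $N^{-1/2+\epsilon}$ almost surely under eight. We ask how many moments these rates require when the VESD is compared with the eigenvalue distribution. On compact subintervals of the bulk, the exact thresholds are $3$ for the first rate and, for test vectors with entries $\pm M^{-1/2}$, $5/2$ for the second. For these vectors and an asymmetric tail of index $5/2$, the bulk fluctuation converges to a Brownian bridge plus an explicit drift. On the whole real line the rates can be worse. For each $2<a<4$ we construct $N$-dependent entry laws with bounded $a$th moment for which the two expected distributions are at Kolmogorov distance at least $N^{-\gamma(a)-\epsilon}$. Here $\gamma(a)=(a-2)(9-a)/8$ for $a\le3$, and $\gamma(a)=a/4$ for $a\ge3$.

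## 1. Introduction and main results

The eigenvectors of a sample covariance matrix of pure noise are expected to favor no direction. Let $X$ be a real $M\times N$ matrix with i.i.d. centered entries of variance $N^{-1}$, and let $Q=XX^T$. The empirical spectral distribution (ESD) of $Q$ and its VESD along a real unit vector $u$ are
$$F(x)=M^{-1}\operatorname{Tr}\mathbf 1(Q\le x),\qquad F_u(x)=\langle u,\mathbf 1(Q\le x)u\rangle .$$
If $M/N\to y$, both converge to the Marčenko–Pastur law $F_{MP}$ [4], whose edges are $\lambda_\pm=(1\pm\sqrt y)^2$.

Silverstein proposed measuring isotropy through $F_u-F$. Call $u$ a *sign vector* if its entries are $\pm M^{-1/2}$. For sign vectors and symmetric entries with four moments, he proved that $\sqrt{M/2}\,(F_u-F)$ converges to a time-changed Brownian bridge [12, 13]. For central limit theorems with smooth test functions, under at least four moments, see [4, 16].

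Write $\|\cdot\|$ for the supremum norm on $\mathbb R$. Improving on [15], Xi, Yang and Yin [14] proved for $y\neq 1$ that
$$\|\mathbb EF_u-F_{MP}\|\le N^{-1+\epsilon}\quad\text{and}\quad \|F_u-F_{MP}\|=O(N^{-1/2+\epsilon})\ \text{ a.s.},$$
under six and eight moments respectively. They also treat regular diagonal populations. Their first bound rests on a parity argument: the third moment of the entries can enter only in pairs. For Wigner matrices, a single third moment already produces a bias of order $N^{-1/2}$ [7, Appendix B].

We study how far these moment assumptions can be lowered. With heavy tails the eigenvalue statistics themselves change (see [6] for Wigner matrices), so one might hope to keep the rates by correcting $F_{MP}$. We therefore compare $F_u$ with $F$. Since $F$ is the average of the VESDs along the coordinate axes, a lower bound on $F_u-F$ limits every centering that does not depend on $u$.

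The closest results below four moments that we know are Aggarwal's entrywise local law [1] and the isotropic law of He, Huang and Wang for sparse matrices [11]. Neither determines the size of $F_u-F$.

### 1.1. Main results

**Assumption 1.1.** We have $M/N\to y\in(0,\infty)$. The entries of $\sqrt NX$ are independent copies of a real variable $\xi$, whose law may depend on $N$. For a fixed $\tau\in(0,1)$,
$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=1,\qquad \mathbb E|\xi|^{2+\tau}\le\tau^{-1}.$$

Fix a nondegenerate compact interval $J\subset(\lambda_-,\lambda_+)$, and let $\|\cdot\|_J$ be the supremum norm on $J$. Put $\mathbf e=M^{-1/2}(1,\dots,1)$. Our bounds depend on the asymmetry of the tails through
$$A(t)=\mathbb P(\xi>t)-\mathbb P(\xi<-t),\qquad \theta=N\int_0^\infty (1\wedge t^2)\,|A(\sqrt Nt)|\,dt .$$
Since $\int_0^x(1\wedge t^2)dt\le x^a$ for $1\le a\le3$, we have
$$\theta\le N^{1-a/2}\,\mathbb E|\xi|^a,\qquad 2<a\le3. \tag{1.1}$$

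For $2<a<3$, we say that $(\mathrm T_a)$ holds if the law of $\xi$ is fixed and $t^aA(t)\to c_\xi\in\mathbb R$ as $t\to\infty$. In that case $\theta=O(N^{1-a/2})$. For $x=1+y-2\sqrt y\cos\varphi$ with $0<\varphi<\pi$, define
$$h_a(x)=-\frac{yB_a}{\pi}\operatorname{Im}\int_0^{e^{i\varphi}/\sqrt y}\frac{\sigma^{a-1}(1-y\sigma^2)}{1-y\sigma}\,d\sigma,\qquad B_a=\frac{a^2}{4}\Gamma(a)\Gamma\Big(\frac{1-a}2\Big)^2, \tag{1.2}$$
where the integral is along a segment. This function is real analytic, and its limit at $\lambda_+$ is a nonzero multiple of $\sin\pi a$. Hence it has finitely many zeros in $J$.

**Theorem 1.2.** *Suppose Assumption 1.1 holds.*

*(i) For each $\epsilon>0$, all large $N$ and all unit vectors $u$,*
$$\|\mathbb EF_u-\mathbb EF\|_J\le C\theta^2+N^{-1+\epsilon}.$$

*(ii) Under $(\mathrm T_a)$, uniformly in $u$ and $x\in J$,*
$$\mathbb EF_u(x)-\mathbb EF(x)=N^{2-a}\big(\langle u,\mathbf e\rangle^2c_\xi^2h_a(x)+o(1)\big).$$

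**Theorem 1.3.** *Suppose Assumption 1.1 holds, and let $u$ be a deterministic sign vector.*

*(i) For each $p\ge1$, $\ \mathbb E\|F_u-F\|_J^p\le C_p(N^{-1/2}+\theta^2)^p$.*

*(ii) Suppose $(\mathrm T_a)$ holds with $a\le5/2$, and $\langle u,\mathbf e\rangle\to b$. Let $\mathbb B$ be a standard Brownian bridge. Then, in the Skorokhod space on $J$,*
$$N^{a-2}(F_u-F)\ \Longrightarrow\ b^2c_\xi^2h_a+\mathbf 1_{a=5/2}\sqrt{2/y}\;\mathbb B\circ F_{MP}.$$

**Corollary 1.4.** *Suppose Assumption 1.1 holds with a fixed law.*

*(i) If $\mathbb E|\xi|^3<\infty$, then $\sup_u\|\mathbb EF_u-\mathbb EF\|_J=O(N^{-1+\epsilon})$ for every $\epsilon>0$.*

*(ii) If $\mathbb E|\xi|^{5/2}<\infty$ and $u$ is a sign vector, then $\|F_u-F\|_J=O(N^{-1/2+\epsilon})$ a.s. for every $\epsilon>0$, and $\sqrt{M/2}\,(F_u-F)\Rightarrow\mathbb B\circ F_{MP}$ on $J$.*

*(iii) Each of these conclusions becomes false if its moment exponent is lowered.*

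*Proof.* The rates follow from (1.1) and the Borel–Cantelli lemma. In (ii), condition $(\mathrm T_{5/2})$ holds with $c_\xi=0$, and we apply Theorem 1.3(ii) along subsequences. For (iii), take $u=\mathbf e$ and a standardized Pareto variable of index $a$ just below $3$ or $5/2$. It has all moments of order less than $a$, and $c_\xi>0$. ∎

The restriction to the bulk cannot be removed. Define
$$\gamma(a)=\begin{cases}(a-2)(9-a)/8,&2<a\le3,\\ a/4,&3\le a<4.\end{cases}$$

**Theorem 1.5.** *Let $M/N\to y\in(0,\infty)$, $2<a<4$ and $\epsilon>0$. There are $N$-dependent laws with mean zero, variance one and $\sup_N\mathbb E|\xi|^a<\infty$ such that, for all large $N$,*
$$\|\mathbb EF_{\mathbf e}-\mathbb EF\|\ge N^{-\gamma(a)-\epsilon}.$$

**Remark 1.6.** Since $\gamma(a)<1$, no moment bound of order below four gives the expected Kolmogorov rate of [14], whatever direction-independent centering is used. Also, $\gamma(a)<1/2$ for $a<(11-\sqrt{33})/2\approx2.628$. Thus Theorem 1.3(i) fails on the whole line, even with somewhat more than $5/2$ moments. We do not prove that $\gamma(a)$ is optimal.

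Section 2 gives a statistical consequence. Section 3 reduces Theorems 1.2 and 1.3 to a moment estimate, which is proved in Section 4. Section 5 contains the construction for Theorem 1.5. The required local law is proved in the appendix.

## 2. An application

In [14, Section 2.2.2], sphericity is tested by checking whether two VESDs differ by more than $M^{-1/2+\epsilon}$. Suppose the null hypothesis holds, and the entries satisfy Assumption 1.1 and $(\mathrm T_a)$ with $a<5/2$ and $c_\xi\ne0$. Compare $\mathbf e$ with a sign vector $u$ such that $\langle u,\mathbf e\rangle\to0$. By Theorem 1.3, $\|F_{\mathbf e}-F_u\|\ge cN^{2-a}$ with probability tending to one. For $\epsilon<5/2-a$, the probability of a false rejection therefore tends to one.

With a finite moment of order $5/2$, on the other hand, $\sqrt{M/2}\,\|F_u-F\|_J$ has the same limiting null distribution for every fixed entry law and every sign vector.

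## 3. Proof of Theorems 1.2 and 1.3

### 3.1. A local law and a moment estimate

An event holds *with high probability* (w.h.p.) if its complement has probability $O(N^{-D})$ for every $D$. We write $Y\prec Y'$ if $|Y|\le N^\epsilon Y'$ w.h.p. for every $\epsilon>0$.

Regard the rows $i$ and columns $\mu$ of $X$ as the vertices of a complete bipartite graph, with the entries on its edges. For $w=E+i\eta$, set
$$H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\quad G=(H-w)^{-1},\quad m_1=\frac1N\sum_iG_{ii},\quad m_2=\frac1N\sum_\mu G_{\mu\mu}.$$
The upper left block of $G$ is $\mathcal G=w(Q-w^2)^{-1}$. Let $(g_1,g_2)\in\mathbb C_+^2$ be the unique solution of
$$-1/g_1=w+g_2,\qquad -1/g_2=w+yg_1. \tag{3.1}$$
Then $g_1=\int w(x-w^2)^{-1}dF_{MP}(x)$. We write $g_v=g_1$ for a row $v$ and $g_v=g_2$ for a column.

For a vertex set $S$, let $G^{(S)}$ be the resolvent with $S$ deleted. For $v\in S$, let $\mathbf y_v=(H_{v'v})_{v'\notin S}$. These vectors are independent of each other and of $G^{(S)}$. Schur's formula reads
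$$G_{SS}=(H_{SS}-w-U_S)^{-1},\qquad (U_S)_{vv'}=\mathbf y_v^TG^{(S)}\mathbf y_{v'}. \tag{3.2}$$

Split the law of $\xi/\sqrt N$ into its even and odd parts, $\nu=\nu_{\rm s}+\nu_{\rm o}$. A *mixed ensemble* has independent entries, each with law $\nu$ or $\nu_{\rm s}$. Fix $0<\omega<1/4$ and a large $L$, and put $\eta_0=N^{-1+\omega}$ and
$$\mathbf D=\{E+i\eta:\ E>0,\ E^2\in J,\ \eta_0\le\eta\le L\}.$$

**Theorem 3.1.** *Under Assumption 1.1, the following hold uniformly over mixed ensembles, for any fixed $k$ and $\varepsilon>0$.*

*(i) W.h.p., for all $w\in\mathbf D$ and after any replacement of at most $k$ entries of $X$ by arbitrary real numbers,*
$$\max_{v,v'}|G_{vv'}|\le C,\qquad M^{-1}\sum_i|G_{ii}-g_1|\le\varepsilon .$$

*(ii) For fixed $w\in\mathbf D$ and $|S|\le k$, $\ w+U_S+\operatorname{diag}(1/g_v)\to0$ in probability.*

We smooth the spectral projections as follows. For $E>0$ with $E^2\in J$, let
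$$P(E)=-\frac2\pi\int_{\eta_0}^\infty\operatorname{Re}\mathcal G(E+i\eta)\,d\eta=\phi_E(Q^{1/2}),\qquad \phi_E(s)=\frac1\pi\int_{-E}^E\frac{\eta_0\,dt}{(s-t)^2+\eta_0^2}. \tag{3.3}$$
The same identity with $L$ in place of $\eta_0$ shows that the part $\eta>L$ of the first integral has norm $O(1/L)$.

We call the following matrices *admissible*, where $E^2,E'^2\in J$ and $\eta_0\le\eta\le1$:
$$P(E),\qquad \frac{P(E')-P(E)}{|E'-E|^{1/2}},\qquad \sqrt\eta\,\operatorname{Im}\mathcal G(E+i\eta).$$
For a sign vector $u$, put
$$Z(D)=\langle u,Du\rangle-M^{-1}\operatorname{Tr}D=\sum_{i\ne j}u_iu_jD_{ij},\qquad \delta=N^{-1/2}+\theta^2 .$$

**Theorem 3.2.** *Suppose Assumption 1.1 holds.*

*(i) Uniformly over admissible $D$, $\ |\mathbb EZ(D)|\le C\theta^2$ and $\mathbb E|Z(D)|^p\le C_p\delta^p$.*

*(ii) Suppose $(\mathrm T_a)$ holds and $\langle u,\mathbf e\rangle\to b$. Then $N^{a-2}\mathbb EZ(P(E))\to b^2c_\xi^2h_a(E^2)$. If $a\le5/2$, the finite-dimensional distributions of $x\mapsto N^{a-2}Z(P(\sqrt x))$ converge to those of the limit in Theorem 1.3(ii).*

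### 3.2. Removing the smoothing

For $s\ge0$,
$$|\mathbf 1_{[0,E]}(s)-\phi_E(s)|\le1\wedge\frac{\eta_0}{|s-E|}\le C\eta_0\Big(1+\int_{\eta_0}^1\frac{d\eta}{(s-E)^2+\eta^2}\Big).$$
Hence $R(E)=|F_u(E^2)-F(E^2)-Z(P(E))|$ is at most
$$C\eta_0\Big(1+\int_{\eta_0}^1\operatorname{Im}\big[\langle u,\mathcal Gu\rangle+M^{-1}\operatorname{Tr}\mathcal G\big](E+i\eta)\,\frac{d\eta}\eta\Big).$$
By Theorems 3.1(i) and 3.2(i), this expression has $L^p$ norm $O(\eta_0\log N+\delta\sqrt{\eta_0})$ for every $p$. It changes by a bounded factor when $E$ moves by $\eta_0$. Taking a grid of $O(N)$ points and $p$ large, we obtain for every fixed $p$ and all large $N$
$$\big\|\sup_ER(E)\big\|_{L^p}\le N^{-1+2\omega}+N^{-1/4}\theta^2. \tag{3.4}$$

*Proof of Theorem 1.2.* Exchangeability of the rows gives
$$\mathbb EF_u-\mathbb EF=\frac{M\langle u,\mathbf e\rangle^2-1}{M-1}\,(\mathbb EF_{\mathbf e}-\mathbb EF),$$
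so we may take $u=\mathbf e$. Part (i) follows from (3.4) and Theorem 3.2(i). For (ii), choose $2\omega<3-a$ and use Theorem 3.2(ii). The convergence is uniform because, by Theorem 3.2(i), the functions $N^{a-2}\mathbb EZ(P(E))$ are uniformly Hölder continuous. ∎

*Proof of Theorem 1.3.* Theorem 3.2(i) gives
$$\mathbb E|Z(P(E'))-Z(P(E))|^p\le C_p\delta^p|E'-E|^{p/2}.$$
By Kolmogorov's criterion, the processes $\delta^{-1}Z(P(\cdot))$ are tight in the space of continuous functions, and their suprema have bounded moments. Both parts now follow from (3.4) and Theorem 3.2(ii), since $\delta=O(N^{2-a})$ in part (ii). ∎

## 4. Proof of Theorem 3.2

### 4.1. Sketch of the proof

The entry $P(E)_{ij}$ changes sign when row $i$ does, so its mean vanishes if that row has a symmetric law. A nonzero contribution must use the odd measure $\nu_{\rm o}$ on some edge $(i,\mu)$. This passes the sign constraint to the column $\mu$, and the process continues until it reaches $j$.

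Each edge costs $\theta/N$, and each intermediate vertex offers $O(N)$ choices. The paths $i-\mu-j$ therefore dominate and give $\theta^2/N$. Summing against $u_iu_j$ gives a bias of order $\theta^2$, which matches $N^{-1/2}$ at $a=5/2$.

Parity of indices is used in [8, 14], and an iterated expansion at unmatched indices appears in [11]. Our version expands the measure instead of the resolvent, in the manner of the path expansions for the Ising model [2]. It needs no cumulants and no small resolvent entries.

### 4.2. The trail expansion

Let $O$ be a set of $2r$ rows. A function $f(X)$ is *$O$-odd* if it changes sign when a row in $O$ changes sign, and is unchanged when any other row or any column changes sign.

A *configuration* $\Gamma$ assigns $\nu$, $\nu_{\rm s}$ or $\nu_{\rm o}$ to each edge. Edges carrying $\nu_{\rm o}$ are *marked*. We write $\langle f\rangle_\Gamma$ for the integral of $f$ against the product measure, and $\mathbb E_\Gamma$ for the expectation over the unmarked edges.

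**Lemma 4.1.** *Fix $K>2r$. For bounded $O$-odd $f$ we have $\mathbb Ef=\sum_\Gamma\langle f\rangle_\Gamma$. The sum consists of $O(N^{k-r})$ "finished" configurations with $k$ marked edges for each $2r\le k\le K$, and $O(N^K)$ "unfinished" ones with $K$ marked edges.*

*For $k=2r$, apart from $O(N^{r-1})$ configurations, the marked edges form $r$ disjoint paths $i-\mu-j$ that pair up $O$. Each such path system occurs exactly once.*

*Proof.* Call $v$ a *defect* if its degree in the marked graph plus $\mathbf 1(v\in O)$ is odd. If all unmarked edges at a defect $v$ carry $\nu_{\rm s}$, then changing the signs of the entries at $v$ shows that $\langle f\rangle_\Gamma=0$.

In general, list the edges at $v$ that carry $\nu$ as $e_1,\dots,e_n$, and replace $\nu$ by $\nu_{\rm s}$ on them one at a time. Telescoping gives $\langle f\rangle_\Gamma=\sum_j\langle f\rangle_{\Gamma_j}$, where $\Gamma_j$ puts $\nu_{\rm s}$ on $e_1,\dots,e_{j-1}$ and $\nu_{\rm o}$ on $e_j$. In $\Gamma_j$ the defect has moved across $e_j$. If it lands on another defect, both disappear.

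Initially the defects are the rows in $O$. Move the first one until it disappears, then the first remaining one, and so on. Stop when none is left or after $K$ steps. A step has $O(N)$ choices, but only $O(1)$ if it removes two defects. This gives the counts.

Each completed trail joins two rows, so it has at least two edges. A trail $i-\mu-j$ alters only edges at $i$ and $\mu$. Hence every system of disjoint two-edge paths arises from exactly one run. The other runs of length $2r$ repeat a column. ∎

For a function of one variable, put $\mathsf D_tf=\frac12(f'(t)+f'(-t))-f'(0)$. Since $\int_0^\infty A=\mathbb E\xi=0$, Fubini's theorem gives $\int f\,d\nu_{\rm o}=\int_0^\infty\mathsf D_tf\,A(\sqrt Nt)\,dt$. Applying this on each of the $k$ marked edges, we get
$$\langle f\rangle_\Gamma=\mathbb E_\Gamma\int_{\mathbb R_+^k}\mathsf D_{t_1}\cdots\mathsf D_{t_k}f\ \prod_{j=1}^kA(\sqrt Nt_j)\,dt_j. \tag{4.1}$$

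Let $[f]$ be the maximum, over configurations with at most $K$ marked edges, of
$$\mathbb E_\Gamma\sup_{\mathbf x}\max_{|\mathbf n|\le3K}|\partial_{\mathbf x}^{\mathbf n}f|,$$
where $\mathbf x$ denotes the marked entries. Since $|\mathsf D_tf|\le\min(2\|f'\|,\,t^2\|f'''\|)$, we have $|\langle f\rangle_\Gamma|\le(2\theta/N)^k[f]$. By (1.1), $\theta=O(N^{-\tau/2})$. Choosing $K\ge2r+1+2r/\tau$ in Lemma 4.1, we conclude that
$$|\mathbb Ef|\le C(\theta^2/N)^r[f],\qquad \mathbb Ef=\sum_{\text{path systems}}\langle f\rangle_\Gamma+o(1)(\theta^2/N)^r[f]. \tag{4.2}$$

**Lemma 4.2.** *W.h.p., for all values of the marked entries and all $|\mathbf n|\le3K$, every row of $\partial^{\mathbf n}D$ has Euclidean norm $O(1)$ when $D$ is admissible. For $\mathbf n\ne0$, the trace norm of $\partial^{\mathbf n}P(E)$ is $O(\log N)$.*

*Proof.* By the Ward identity and Theorem 3.1(i), the $v$th column of $G$ has squared norm $\operatorname{Im}G_{vv}/\eta\le C/\eta$ on $\mathbf D$. For $\mathbf n\ne0$, $\partial^{\mathbf n}G$ is a sum of $O(1)$ terms, each a column of $G$ times a row of $G$ times a bounded scalar. So its rows have norm $O(\eta^{-1/2})$ and its trace norm is $O(\eta^{-1})$. For $\eta\ge1$ both are $O(\eta^{-2})$.

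This settles $\sqrt\eta\operatorname{Im}\mathcal G$. It also settles $P(E)$, by (3.3) and $0\le P(E)\le1$. Finally,
$$P(E')-P(E)=\frac2\pi\operatorname{Im}\int_{E+i\eta_0}^{E'+i\eta_0}\mathcal G\,dw.$$
Integrate along the upper semicircle, on which $\int\eta^{-1/2}|dw|\le C|E'-E|^{1/2}$. ∎

All these derivatives are deterministically $N^{O(1)}$, so the exceptional events are negligible in $[f]$.

### 4.3. The leading term

**Lemma 4.3.** *Under $(\mathrm T_a)$, for fixed $E_1,\dots,E_r$ and distinct rows $i_1,j_1,\dots,i_r,j_r$,*
$$\mathbb E\prod_{e=1}^rP(E_e)_{i_ej_e}=N^{(1-a)r}\Big(\prod_{e=1}^r\frac{c_\xi^2h_a(E_e^2)}{y}+o(1)\Big).$$

*Proof.* Call the product $f$. Since $[f]=O(1)$, by (4.2) we need only evaluate the path systems. Let $S$ be the vertex set of one of them, and fix the marked entries $\mathbf x$. The unmarked entries of $H_{SS}$ tend to zero in probability.

By (3.2) and Theorem 3.1(ii), for fixed $w$ the matrix $G_{SS}$ converges in probability, together with its $\mathbf x$-derivatives. The limit is block diagonal, with one block for each path. With $\sigma=-g_1g_2$, the entry joining the ends of a path with marked entries $x,x'$ is
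$$\Phi(x,x')=\begin{pmatrix}1/g_1&x&0\\x&1/g_2&x'\\0&x'&1/g_1\end{pmatrix}^{-1}_{13}=-\frac{g_1\sigma\,xx'}{1+\sigma(x^2+x'^2)}. \tag{4.3}$$
We may pass to the limit in (3.3) and its derivatives, because the integrands are bounded on $\mathbf D$ and the tails are $O(1/L)$. The limit of $f$ is therefore zero unless the paths pair each $i_e$ with $j_e$. For the $(1+o(1))N^r$ systems with this pairing, it is the product of the functions $-\frac2\pi\int_0^\infty\operatorname{Re}\Phi\,d\eta$.

In (4.1), $N^{a/2}A(\sqrt Nt)$ tends to $c_\xi t^{-a}$ and is bounded in modulus by $Ct^{-a}$. As $(1\wedge t^2)t^{-a}$ is integrable, dominated convergence applies. Each marked edge thus acts in the limit as $c_\xi N^{-a/2}\Lambda$, where $\Lambda f=\int_0^\infty\mathsf D_tf\,t^{-a}dt$. Direct integration gives
$$\Lambda\big(xe^{-\lambda x^2}\big)=\frac a2\,\Gamma\Big(\frac{1-a}2\Big)\lambda^{(a-1)/2}.$$
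For $\sigma>0$, insert $(1+\sigma(x^2+x'^2))^{-1}=\int_0^\infty e^{-s-s\sigma(x^2+x'^2)}ds$ into (4.3). This yields
$$(\Lambda\otimes\Lambda)\Phi=-B_a\,g_1\sigma^a,$$
and the identity extends analytically to $\sigma\notin(-\infty,0]$.

From (3.1),
$$w^2=1+y-\frac1\sigma-y\sigma,\qquad g_1\,dw=\frac{1-y\sigma^2}{2\sigma(1-y\sigma)}\,d\sigma. \tag{4.4}$$
As $w$ runs from $E$ to $E+i\infty$, $\sigma$ runs through the upper half plane from $e^{i\varphi}/\sqrt y$ to $0$. Therefore
$$-\frac2\pi\int_0^\infty\operatorname{Re}(\Lambda\otimes\Lambda)\Phi\,d\eta=\frac{2B_a}\pi\operatorname{Im}\int_E^{E+i\infty}g_1\sigma^a\,dw=\frac{h_a(E^2)}y .\qquad∎$$

### 4.4. Graphical estimates

Let $D^1,\dots,D^p$ be admissible. Expand $\prod_eZ(D^e)$, and group the terms by the pattern of equalities among the $2p$ indices. Each pattern is a loopless multigraph with $p$ edges. Suppose it has $2r$ vertices of odd degree and $n$ of even degree. Counting degrees gives $p\ge r+n$.

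Fix the set $O$ of labels of the odd vertices. The coefficient of each term is then $M^{-p}\prod_{i\in O}\operatorname{sgn}u_i$. Let $f$ be the sum of $\prod_eD^e_{i_ej_e}$ over distinct labels outside $O$ for the even vertices. This function is $O$-odd.

**Lemma 4.4.** *Let each edge of a loopless multigraph carry a symmetric $M\times M$ matrix whose rows have norm at most one. Suppose that $n$ vertices of positive even degree are free and the others have fixed labels. Then the sum over the free labels of the absolute value of the product of the entries is at most $M^{n/2}$.*

*Proof.* In a component with fixed vertices, take a spanning forest rooted at them. Any other component has only even degrees, so it contains a cycle of length at least two. There, take a forest rooted at the cycle. Bound the entries on all remaining edges by one.

Summing over a leaf costs at most $\sqrt M$, by the Cauchy–Schwarz inequality. A cycle of length $k$ costs at most a product of $k$ Hilbert–Schmidt norms, hence at most $M^{k/2}$. ∎

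*Proof of Theorem 3.2(i).* Lemmas 4.2 and 4.4 and the product rule give $[f]\le CM^{n/2}$. By (4.2), the graph contributes at most
$$CM^{-p}M^{2r}(\theta^2/N)^rM^{n/2}\le C\theta^{2r}N^{-(p-r)/2}N^{-(p-r-n)/2}\le C\delta^pN^{-(p-r-n)/2}. \tag{4.5}$$
Taking $p$ even proves the moment bound. For $p=1$ we have $r=1$ and $n=0$, and the bound is $C\theta^2$. ∎

*Proof of Theorem 3.2(ii).* The claim on the mean is Lemma 4.3 with $r=1$. Now let $a\le5/2$ and $D^e=P(E_e)$. By (4.5), only graphs with $p=r+n$ matter. All their degrees are one or two, so they are disjoint unions of paths and cycles. By (4.2), we may also change $f$ by any $O$-odd function $f'$ with $[f']=o(M^{n/2})$.

Let $\mathring P$ be $P$ with its diagonal set to zero. Use $\mathring P$ in $f$, and let the even labels range freely. Each added term identifies some vertices. It vanishes if a loop is created, and otherwise it has at most $n-1$ free vertices. By Lemma 4.4, the change is $O(M^{(n-1)/2})$ in $[\cdot]$.

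The sum now factors over the components. By Lemma 4.2, the following bounds hold for the factors and their derivatives.

- A path with $k\ge2$ edges gives $O(\log^kN)=o(M^{(k-1)/2})$.
- A cycle with $k\ge3$ edges gives $O(M\log^kN)=o(M^{k/2})$.

So only single edges and double edges survive. A double edge gives $\operatorname{Tr}\mathring P(E)\mathring P(E')$, whose derivatives of positive order are $O(\log^2N)$ by the trace norm bound.

Apply Theorem 3.1(i) on an interval slightly larger than $J$. With (3.3), it gives $M^{-1}\sum_i|P(E)_{ii}-F_{MP}(E^2)|=o(1)$ there, uniformly in the marked entries. In particular $F=F_{MP}+o(1)$ near $J$. Hence, with $x=E^2$ and $x'=E'^2$,
$$M^{-1}\operatorname{Tr}\mathring P(E)\mathring P(E')=c(x,x')+o(1),\qquad c(x,x')=F_{MP}(x\wedge x')-F_{MP}(x)F_{MP}(x').$$

Two edges can form a double edge in two ways. The signs of the odd labels sum to $M^{2r}(b^{2r}+o(1))$. Lemma 4.3 now shows that $\mathbb E\prod_eN^{a-2}Z(P(E_e))$ converges to
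$$\sum\ \prod_{\{e\}}b^2c_\xi^2h_a(E_e^2)\prod_{\{e,e'\}}\mathbf 1_{a=5/2}\,\frac2y\,c(E_e^2,E_{e'}^2),$$
where the sum runs over partitions of $\{1,\dots,p\}$ into singletons and pairs. These are the moments of the claimed Gaussian limit. ∎

## 5. Proof of Theorem 1.5

Large entries of a common size produce many outliers in a narrow window. The position of an outlier within this window is sensitive to the small entries in its column. If those entries are skewed, the position is correlated with the overlap of the eigenvector with $\mathbf e$. We detect this correlation with Lemma 4.1, which does not use the local law.

We need the following bounds from [10, Lemma 3.8], in the form stated in the supplement of [14]. Let $z_j,z_j'$ be $O(N)$ independent centered variables with variances $O(N^{-1})$, bounded by $Cq$, where $N^{-1/2}\le q\le N^{-c}$. Let $B$ be deterministic, with diagonal entries bounded by $B_d$ and off-diagonal entries bounded by $B_o$. Then
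$$\sum_{j,k}z_jB_{jk}z_k'\prec q^2B_d+qB_o+\frac{\|B\|_{HS}}N,\qquad \sum_{j\ne k}z_jB_{jk}z_k\prec qB_o+\frac{\|B\|_{HS}}N. \tag{5.1}$$

### 5.1. The example

In this section $y$ stands for $M/N$. Fix a large $T$ and a small $\kappa>0$. Put $\eta=N^{(2-a)/4}$ and
$$t=\begin{cases}\eta^{1/2}N^{-\kappa},&a\le3,\\N^{-1/2},&a>3,\end{cases}\qquad \beta=\eta^2N^{-\kappa},\qquad\rho=\frac{\eta^2t^{-a}}{12},\qquad\alpha=\frac{\rho t^3}\eta .$$
If $\kappa$ is small enough, then for large $N$,
$$t\ge N^{-1/2},\qquad t^2+N^{-1/2}+\sqrt\rho\,t^2\le C\eta N^{-\kappa},\qquad N\beta\ge1,\qquad\eta^2\le\alpha\le N^{-2\kappa}. \tag{5.2}$$

Define the law $\nu$ of an entry of $X$ by
$$\nu=\Big(1-\frac{3\beta}N\Big)\nu'+\frac\beta N(\delta_{2T}+2\delta_{-T}),\qquad \nu'=\frac\rho N(\delta_{2t}+2\delta_{-t})+\Big(1-\frac{3\rho}N\Big)\frac{\delta_{s}+\delta_{-s}}2 ,$$
where $s\asymp N^{-1/2}$ makes the variance equal to $1/N$. This law is centered, and
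$$\mathbb E|\xi|^a\le C+CN^{a/2-1}(\beta+\rho t^a)\le C.$$
Its odd part is $\nu_{\rm o}=\frac\beta N\chi_T+(1-\frac{3\beta}N)\frac\rho N\chi_t$, where
$$\int f\,d\chi_t=\tfrac12\big(f(2t)-2f(t)+2f(-t)-f(-2t)\big).$$
This central third difference equals $t^3$ times an average of $f'''$ over $[-2t,2t]$.

Take $w=E+i\eta$ with $E^2=T^2+1+y+yT^{-2}$. By (4.4), $\sigma(E)=-T^{-2}$ and
$$1+\sigma(w)T^2=(ic_T+o(1))\eta, \tag{5.3}$$
where $c_T$ is real and $|c_T|\asymp1$. Writing $1,2$ for the first two rows, we will prove that
$$|\mathbb EG_{12}(w)|\ge c\,\frac\eta N\,\alpha N^{-\kappa}. \tag{5.4}$$

This implies the theorem. Indeed,
$$(M-1)\mathbb EG_{12}=\int\frac w{x-w^2}\,d(\mathbb EF_{\mathbf e}-\mathbb EF),$$
and integration by parts bounds the right side by $C\eta^{-1}\|\mathbb EF_{\mathbf e}-\mathbb EF\|$. The distance is therefore at least $c\eta^3t^{3-a}N^{-\kappa}\ge cN^{-\gamma(a)-2\kappa}$.

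### 5.2. Resolvent estimates

Let $X'$ have independent entries, each with law $\nu'$ or its even part. We put primes on the associated quantities. By [5], a matrix of this size with independent centered entries, of variance at most $1/N$ and bounded by $N^{-c}$, has operator norm at most some $C_0=C_0(y)$ w.h.p. For $T$ large, $G'$ and the resolvents of its minors thus have norm at most $2/T$.

By (3.2) and (5.1), their off-diagonal entries are $\prec t$. Apply (5.1) again with this bound, and use Bernstein's inequality for the diagonal terms. For bounded $S$, this shows that $U'_S$ is the diagonal matrix with entries $m_2'$ at rows and $m_1'$ at columns, up to an error
$$\prec t^2+N^{-1/2}+\sqrt\rho\,t^2+\beta\prec\eta N^{-\kappa}.$$
So $(m_1'/y,m_2')$ solves (3.1) up to the same error. For large $T$, that system is the fixed point equation of a contraction near the origin. Therefore
$$w+U_S'+\operatorname{diag}(1/g_v)\prec\eta N^{-\kappa}. \tag{5.5}$$

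Now apply Lemma 4.1 to $G_{12}$. Each configuration is a trail from $1$, and it is finished if it ends at $2$. Label each marked edge *large* or *small* according as it carries $\chi_T$ or $\chi_t$.

Generate the unmarked entries of $X$ from those of $X'$ by overwriting each one independently, with probability $3\beta/N$, by a large value. On large marked edges set $X'=0$. On small marked edges let $X$ and $X'$ share a value in $[-2t,2t]$. These settings change $G'$ by $O(t)$ in norm.

Let $\mathcal R$ be the set of vertices that meet a large entry, marked or not, and let $\Pi$ be the coordinate projection onto $\mathcal R$. The matrix $W=H-H'$ satisfies $W=\Pi W\Pi$. It has norm $\prec1$, since each vertex meets $\prec1$ large entries. Thus
$$G-G'=-G'\Pi\,(W-WGW)\,\Pi G',\qquad\|W-WGW\|\prec\eta^{-1}. \tag{5.6}$$

Apart from $O(1)$ vertices, the rows belong to $\mathcal R$ independently, with probability $O(\beta)$ and independently of $X'$. The same is true of the columns. Bernstein's inequality gives
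$$\sum_{v'\in\mathcal R\setminus\{v\}}|G'_{vv'}|^2\prec\beta+t^2\le C\eta.$$
Let $\psi_v=\eta^{-1/2}$ for $v\in\mathcal R$, and $\psi_v=1$ otherwise. Then (5.6) yields, uniformly in the marked entries,
$$|G_{vv'}|\prec\psi_v\psi_{v'}. \tag{5.7}$$

### 5.3. Summing the trails

Consider a trail with $k_1$ large and $k_2$ small edges. Each small edge takes three derivatives. By (5.7), the term of this trail is
$$\prec\Big(\frac{N^{-\kappa}\eta^2}N\Big)^{k_1}\Big(\frac{\alpha\eta}N\Big)^{k_2}\ \mathbb E_\Gamma\Big[\psi_1\psi_2\prod_{\{v,v'\}\text{ small}}\psi_v^3\psi_{v'}^3\Big].$$
Let $V$ be a bounded vertex set that meets no large marked edge. Then $\mathbb P(V\subset\mathcal R)\le C\beta^{|V|}$, because a large entry joining two given vertices has probability $3\beta/N\le3\beta^2$. So the expectation is bounded by a product over vertices.

Set aside the factor $N^{-\kappa k_1}\alpha^{k_2}$, and split the remaining weight of each edge equally between its ends. A vertex of marked degree $d$ that meets $l$ large marked edges then receives, up to a constant, the weight
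$$\eta^{2l}(N\eta^2)^{-d/2}\quad\text{if }l\ge1,\qquad(\eta/N)^{d/2}+\beta(N\eta^2)^{-d/2}\quad\text{if }l=0.$$
For $d\ge2$ this is $O(1/N)$, which pays for the choice of the vertex. It is $O(\eta^2/N)$ if $l\ge2$. At the vertices $1$ and $2$, the terms containing $N\eta^2$ carry an extra factor $\eta^{-1/2}$, and the weight is $O(\sqrt{\eta/N})$ for $d\ge1$.

Consequently the finished trails of type $(k_1,k_2)$ contribute in total
$$\prec\frac\eta N\,N^{-\kappa k_1}\alpha^{k_2},$$
with an additional factor $\eta^2$ if $k_2=0$. Since $k_1+k_2\ge2$, (5.2) shows that every type other than $(1,1)$ contributes $\prec(\eta/N)\alpha N^{-2\kappa}$. In an unfinished trail, the vertices $1$, $2$ and the last vertex cost at most $CN/\eta$ together. These trails contribute $\prec N^{2-\kappa K}$, which is negligible for large $K$.

It remains to evaluate type $(1,1)$. Let $S=\{1,\mu,2\}$, with a large entry $x$ at $(1,\mu)$ and a small entry $x'$ at $(2,\mu)$. By (5.7), $\partial_{x'}^3G_{12}\prec\eta^{-2}\psi_2^4$. The event $2\in\mathcal R$ contributes $\prec\beta\eta^{-4}=N^{-\kappa}\eta^{-2}$ to its expectation. Outside that event, any event of probability $O(N^{-\kappa/3})$ contributes $o(\eta^{-2})$.

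In particular, we may assume that no unmarked large entry meets $S$. Apply (5.6) to the minors with $S$ deleted. Given $X'$ with $\|X'\|\le C_0$, the expectation of $\|\Pi G'^{(S)}\mathbf y'_v\|^2$ is $O(\beta)$. By Markov's inequality, outside an event of probability $O(N^{-\kappa/3})$,
$$U_S-U_S'\prec N^{\kappa/3}\beta/\eta=\eta N^{-2\kappa/3}.$$
By (5.5), $G_{SS}^{-1}$ is then the tridiagonal matrix in (4.3), up to entrywise errors $o(\eta)$ that do not depend on $x,x'$.

For $x=\pm2T$ this matrix has a bounded inverse, so $\partial_{x'}^3G_{12}=O(1)$. For $x=\pm T$, put $x'=\sqrt\eta\,\zeta$. Cramer's rule and (5.3) give
$$\sqrt\eta\,G_{12}=-\frac{g_1\sigma x\,\zeta}{ic_T+\sigma\zeta^2}+o(1),$$
uniformly for $\zeta$ in a small complex disc. Since $t=o(\sqrt\eta)$, Cauchy's formula yields
$$\partial_{x'}^3G_{12}=-\eta^{-2}\big(6g_1xT^{-4}c_T^{-2}+o(1)\big),\qquad|x'|\le2t.$$
Integrate against $\frac\beta N\chi_T\otimes\frac\rho N\chi_t$, and sum over the $N$ columns and the two positions of the large edge. We obtain
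$$\mathbb EG_{12}=\big(24\,g_1T^{-3}c_T^{-2}+o(1)\big)\frac\eta N\,\alpha N^{-\kappa}.$$
As $|g_1|\asymp1$, this proves (5.4). ∎

## Appendix A. Proof of Theorem 3.1

Theorem 3.1 is a bipartite analogue of [1, Theorem 1.11], with added uniformity in finitely many entries. The separation of light and heavy vertices follows [1]. For earlier resolvent bounds with heavy tails, see [9].

**Lemma A.1.** *If $\mathbf y$ has independent coordinates with laws $\nu$ or $\nu_{\rm s}$, and $B$ is a real matrix, then*
$$\mathbb P\big(N\|B\mathbf y\|^2\le\|B\|_{HS}^2/32\big)\le C\exp\big(-c\|B\|_{HS}^2/\|B\|^2\big).$$

*Proof.* Choose $K_0=K_0(\tau)$ so that $|\sqrt Ny_j|\le K_0$ has probability at least $1/2$, and $\sqrt Ny_j$ has conditional variance at least $1/2$ on this event. Let $I$ be the set of such coordinates. By Hoeffding's inequality, the columns of $B$ indexed by $I$ carry at least a quarter of $\|B\|_{HS}^2$, except with a probability of the stated size.

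Condition on $I$ and on the coordinates outside $I$. Then $\sqrt N\|B\mathbf y\|$ is a convex $\|B\|$-Lipschitz function of independent variables in $[-K_0,K_0]$, with second moment at least $\|B\|_{HS}^2/8$. Talagrand's convex concentration inequality [3, Section 4.4] completes the proof. ∎

**Step 1: bounded blocks.** Fix $w\in\mathbf D$ and $c_0>0$. Let $\Omega$ be the event that $\operatorname{Im}m_1,\operatorname{Im}m_2\ge c_0$. Deleting a bounded set $S$ changes $G$ by a matrix of bounded rank and norm at most $2/\eta$, so it changes $m_j$ by $O((N\eta)^{-1})$. Thus $\Omega$ implies $\operatorname{Im}m_j^{(S)}\ge c_0/2$, an event independent of the vectors $\mathbf y_v$.

The matrix $\operatorname{Im}U_S$ is the Gram matrix of the vectors $(\operatorname{Im}G^{(S)})^{1/2}\mathbf y_v$. The distance from one of them to the span of the others has the form $\|B\mathbf y_v\|$, with $B$ independent of $\mathbf y_v$ and
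$$\|B\|^2\le\eta^{-1},\qquad\|B\|_{HS}^2\ge Nc_0/2-|S|/\eta .$$
By Lemma A.1, these distances are bounded below w.h.p. on $\Omega$. Their inverse squares are the diagonal entries of the inverse Gram matrix, so $\operatorname{Im}U_S\ge c$.

By (3.2), $\|G_{SS}\|\le1/c$ for every real symmetric choice of $H_{SS}$. Take $S$ to contain $v$, $v'$ and the ends of the replaced entries. This proves the first bound in (i) on $\Omega$. Passing to principal submatrices of $H_{SS}-w-U_S$ bounds the entries of each $G^{(v)}$ as well.

**Step 2: light vertices.** Put $q=N^{-\tau/(8+4\tau)}$, and call a vertex *light* if all its entries are at most $q$ in modulus. A vertex fails to be light with probability $O(N^{-\tau/4})$. By independence among the rows, and among the columns, at most $N^{1-\tau/5}$ vertices fail w.h.p.

Conditionally on $v$ being light, the coordinates of $\mathbf y_v$ are independent, with means $O(N^{-1-\tau/4})$ and variances $N^{-1}(1+O(N^{-\tau/4}))$. Suppose $G^{(S)}$ has bounded entries. The Ward identity gives $\|G^{(S)}\|_{HS}^2\le CN/\eta$. Also, $G^{(S)}$ applied to the vector of means has entries $O(N^{-\tau/4})$. Now (5.1) and Bernstein's inequality give
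$$(U_S)_{vv}-m_j\prec q+(N\eta)^{-1/2}, \tag{A.1}$$
with $j=2$ for a light row and $j=1$ for a light column.

Take $S=\{v\}$ and average over $v$, using Step 1 for the vertices that are not light. W.h.p. on $\Omega$,
$$m_1=-\frac y{w+m_2}+o(1),\qquad m_2=-\frac1{w+m_1}+o(1).$$
The exact system has the unique solution $(yg_1,g_2)$ in $\mathbb C_+^2$. This remains true for real $w$ with $w^2\in J$, since the system then reduces to a real quadratic with conjugate roots. By compactness, $(m_1,m_2)=(yg_1,g_2)+o(1)$, uniformly in $w$.

**Step 3: continuity.** For light $v$, Bernstein's inequality gives $(H^2)_{vv}\le C$ w.h.p. Jensen's inequality gives $\operatorname{Im}G_{vv}\ge\eta/((H^2)_{vv}+|w|^2)$. So $\Omega$ holds w.h.p. at $\eta=L$ if $c_0$ is small. Choose also $2c_0\le\inf_{\mathbf D}\min(y\operatorname{Im}g_1,\operatorname{Im}g_2)$.

Resolvents are $N^2$-Lipschitz on $\mathbf D$. Step 2 therefore propagates $\Omega$ down a grid of mesh $N^{-3}$, and the bounds extend from the grid to all of $\mathbf D$. By (A.1), $G_{ii}=g_1+o(1)$ for light rows, so $M^{-1}\sum_i|G_{ii}-g_1|=o(1)$. Replacing $k$ entries changes $G$ by $O(1/\eta)=o(N)$ in trace norm. This proves (i).

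For (ii), the diagonal entries converge by (A.1), since each vertex is light with probability tending to one. For $v\ne v'$, independence gives $\mathbb E|(U_S)_{vv'}|^2\le C/(N\eta^2)$. ∎
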